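\documentclass[11pt, onecolumn, a4paper]{article}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sr}{sr}

\begin{document}

\title{The Critical Load of Multiclass FIFO Networks\\ with a Given Merge Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiclass FIFO server with leaky-bucket inputs has bounded delay whenever its load is at most one. A network of such servers need not. This paper considers networks with fixed loop-free routes and no propagation delay, and associates with the routes a number $\Lambda \ge 1$ that is obtained from a spectral radius. Delay and backlog are proved to be bounded, for arbitrary class-dependent service rates, if every server has load below $1/\Lambda$. For every routing, this threshold is exact in the following sense: it remains valid when servers are copied and stages are inserted without creating new merges, and at any higher load some network so obtained is unstable. In particular, the networks in which the fan-ins along each route multiply to at most an integer $\Phi$ have critical load exactly $1/\Phi$, with no restriction on route length. The same method also relaxes the stability condition of total flow analysis without line shaping.
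\end{abstract}

\section{Introduction}\label{sec-1}

A multiclass FIFO server transmits packets in their order of arrival, at a rate that depends on the class of the packet. It models, for instance, a wireless link shared by users with different channels, or a switch input that feeds outputs of different speeds. For one such server with leaky-bucket inputs, Jiang \cite{Jiang13} obtained a tight delay bound under the natural condition that the load be at most one, and suggested extending the analysis to networks.

For a network with cyclic dependencies, the first question is at which loads a delay bound exists at all. FIFO networks can be unstable at arbitrarily low load \cite{Andrews09}, so the answer has to depend on the routes. The standard guarantee is a load below $1/(h-1)$ for routes of at most $h$ hops \cite{CharnyL00}. It charges for every hop, and it vanishes as routes get longer.

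This paper shows that the guarantee can be based instead on how the routes merge. Let $\Lambda$ be the exponential growth rate, in $k$, of the number of \emph{distinct} walks that can be assembled from $k$ pieces of routes. For fixed loop-free routes without propagation delay, we prove delay and backlog bounds at every load below $1/\Lambda$. We also prove a converse for every routing: $1/\Lambda$ is exactly the critical load of the family of its expansions, which are obtained by copying servers and inserting stages without creating new merges. The converse concerns this family, and a particular member may tolerate a higher load. For a particular network we give a second sufficient condition, which uses the individual loads and contains the condition $1/(h-1)$ as a special case.

Sec.~\ref{sec-2} sets up the model. Sec.~\ref{sec-3} describes what follows directly from the single-server bound, and where this falls short. The new results are stated, proved and compared with earlier ones in Sec.~\ref{sec-4}. Sec.~\ref{sec-5} concludes.

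\section{The System Model}\label{sec-2}

\subsection{The System Model}

A network has finitely many servers and $N$ flows, each flow being a class of its own. Flow $n$ follows a fixed \emph{route}, which is a sequence of at most $h$ distinct servers. The set of routes is called the \emph{routing}.

Time is continuous and the network is initially empty. Every server is work-conserving and FIFO, has an unlimited buffer, and breaks ties arbitrarily. Server $v$ needs time $l/C_{n,v}$ for a packet of flow $n$ with length $l>0$, where $0<C_{n,v}<\infty$. A packet arrives at its first server when it is released, and at each further server when its service at the previous one ends.

Finitely many packets are released in any bounded interval. The traffic $A_n(s,t)$ released by flow $n$ in $[s,t]$ satisfies
\begin{equation}\label{eq-lb}
A_n(s,t) \le r_n (t-s) + \sigma_n .
\end{equation}
With sums taken over the flows that visit $v$, put
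$$
\rho_{n,v} = \frac{r_n}{C_{n,v}}, \qquad
\rho = \max_v \sum_n \rho_{n,v}, \qquad
b = \max_v \sum_n \frac{\sigma_n}{C_{n,v}} .
$$
We call $\rho$ the \emph{load} of the network.

A \emph{link} is a pair $(u,v)$ of consecutive servers of a route. The \emph{fan-in} of a server is the number of links entering it; sources are not counted. A \emph{walk} is a finite sequence of servers in which consecutive ones form a link, repetitions being allowed. A \emph{segment} is a contiguous part of a route, and it is \emph{proper} if it has at least one link. We write $uw$ and $wv$ for the walk $w$ with a server added at the front and at the end, respectively. The spectral radius of a matrix is denoted by $\sr(\cdot)$.

\subsection{Performance Metrics of Interest}

(i) The \emph{delay} of a packet at a server is the time from its arrival to its departure. It is at most the length of the \emph{busy period}, i.e.\ the maximal interval of uninterrupted service, in which the packet is served. The \emph{end-to-end delay} is the sum of the delays along the route.

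(ii) The \emph{backlog} of a flow is its traffic that has been released and has not left the network.

(iii) A network is \emph{stable} if one finite bound on the delays holds for all traffic satisfying (\ref{eq-lb}).

(iv) The \emph{critical load} of a family of routings is the largest $\rho_0 \le 1$ such that every network with a routing in the family and with $\rho<\rho_0$ is stable, whatever its parameters $r_n$, $\sigma_n$ and $C_{n,v}$.

\section{Direct Results and the Limitations}\label{sec-3}

The starting point is the single-server bound.

\begin{lemma}[{\cite[Th.~1]{Jiang13}}]\label{lm-single}
If the inputs of a multiclass FIFO server with rates $C_n$ satisfy (\ref{eq-lb}) and $\sum_n r_n/C_n \le 1$, then no delay exceeds $\sum_n \sigma_n/C_n$.
\end{lemma}

It can be applied hop by hop with the time-stopping method of Cruz \cite{Cruz91}. This is total flow analysis (TFA) without line shaping. For a proper segment $P$ ending at $v$, let $\rho(P)$ be the sum of $\rho_{n,v}$ over the flows whose route contains $P$. Define
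\begin{equation}\label{eq-G0}
G^0_{vu} = \sum_{P: u \to v} \rho(P),
\end{equation}
where the sum is over the proper segments from $u$ to $v$.

\begin{corollary}\label{co-tfa}
{\bf Direct Condition:} A network with $\rho \le 1$ is stable if $\sr(G^0)<1$, and in particular if $(h-1)\rho<1$.
\end{corollary}

\begin{proof}
Stop the sources at an arbitrary time, and let $D_v<\infty$ be the largest delay at $v$. Flow $n$ reaches $v$ with burst parameter at most $\sigma_n + r_n \sum_u D_u$, where $u$ runs over its earlier servers. Lemma \ref{lm-single} gives $D \le b\mathbf{1} + G^0 D$. Hence $D \le b\,(I-G^0)^{-1}\mathbf{1}$, whatever the stopping time. The row sums of $G^0$ are at most $(h-1)\rho$.
\end{proof}

\subsection{The Limitations}

Consider a ring with identical rates, in which one flow of $h$ hops starts at each server. Then $\sr(G^0)=(h-1)\rho/2$, although this ring is stable at every load below one \cite{TassiulasG96}. If two rings share a server, the direct condition again degrades like $1/h$, and the result for rings no longer applies.

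The loss can be seen in the powers of $G^0$. An entry of $(G^0)^k$ is a sum over sequences of $k$ segments, so a walk is charged once for \emph{each way} of cutting it into segments. Yet FIFO preserves the order of the packets that travel together along a walk, and this suggests that one charge per walk should be enough. The next section proves that it is, and that in general nothing more can be saved.

\section{Main Results}\label{sec-4}

\subsection{Summary of Main Results}

For a walk $w$, let $\nu(w)$ be the least number of segments into which $w$ can be cut, where consecutive segments share their end server. A walk without links has $\nu=0$. Since every part of a segment is a segment, $\nu$ does not decrease when a walk is extended. Let $W_k$ be the maximum, over the servers $v$, of the number of walks that end at $v$ and have $\nu \le k$. Clearly $1 \le W_{k+l} \le W_k W_l$, so the limit
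$$
\Lambda = \lim_{k \to \infty} W_k^{1/k} \ge 1
$$
exists. It depends on the routing only, and Lemma \ref{lm-Q} below expresses it through a $0$--$1$ matrix of order at most $Nh^2$.

\begin{theorem}\label{th-db}
(i) {\bf Delay and Backlog Bounds:} If $\rho \Lambda<1$, then no busy period is longer than $Kb$, where the constant $K$, given in (\ref{eq-K}), depends only on the routing and on $\rho$. Consequently, every end-to-end delay is at most $hKb$, and the backlog of flow $n$ is at most $\sigma_n + r_n hKb$.
\end{theorem}

A routing $\mathcal{R}'$ is called an \emph{expansion} of a routing $\mathcal{R}$ if its servers can be mapped to those of $\mathcal{R}$ in such a way that:
\begin{itemize}
\item[(E1)] the image of each route, with consecutive repetitions deleted, is a segment of $\mathcal{R}$;
\item[(E2)] if several links enter a server $v'$, then they come from servers whose images differ from each other and from the image of $v'$.
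\end{itemize}
Thus a server may be copied and may be replaced by a pipeline of stages, but traffic can merge only as it does in $\mathcal{R}$. Every routing is an expansion of itself.

\begin{theorem}\label{th-cl}
(ii) {\bf Critical Load:} For every routing $\mathcal{R}$, the critical load of the family of its expansions is exactly $1/\Lambda(\mathcal{R})$. Specifically, if $1/\Lambda(\mathcal{R})<\rho_0<1$, then some expansion has class-dependent rates with load at most $\rho_0$, and traffic of unit-length packets satisfying (\ref{eq-lb}), for which delays are unbounded.
\end{theorem}

The \emph{fan-in product} of a route is the product of the fan-ins of all its servers except the first.

\begin{corollary}\label{co-fanin}
{\bf Fan-in Law:} For every integer $\Phi \ge 1$, the family of routings in which all fan-in products are at most $\Phi$ has critical load exactly $1/\Phi$. Below this load, $K$ can be chosen to depend only on $h$, $\Phi$ and $\rho$.
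\end{corollary}

The last result makes use of the individual loads. For a proper segment $P=(v_0,\dots,v_l)$, define
\begin{equation}\label{eq-G}
\omega(P) = \rho(P) \prod_{i=1}^{l-1} \bigl(1-\rho(v_0,\dots,v_i)\bigr),
\qquad
G_{vu} = \sum_{P: u \to v} \omega(P).
\end{equation}

\begin{theorem}\label{th-tfa}
(iii) {\bf Discounted TFA Condition:} If $\rho<1$ and $\sr(G)<1$, then the bounds of Th.~\ref{th-db} hold with a constant $K$ that depends only on the routes and the loads $\rho_{n,v}$.
\end{theorem}

\subsection{Proofs}

\subsubsection{Preparations for Theorems \ref{th-db} and \ref{th-tfa}}

Stop the sources at an arbitrary time. The network then carries finitely many packets, and it behaves as before up to that time. It therefore suffices to bound the length $Z$ of the longest busy period of the stopped network. Let this period be $[T-Z,T]$, at server $v^*$. For an integer $k \ge 1$ to be chosen later and $1 \le j \le k$, put
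$$
I_j = (T-(j+1)Z,\,T], \qquad \delta_j = (2^{k-j}-1)\,b, \qquad M=(k+h+1)Z .
$$
Note that $\delta_k=0$ and $\delta_j = 2\delta_{j+1}+b$. A packet that leaves a server in $I_j$ has arrived there in $I_{j+1}$.

An \emph{excess function of height $H$} is a nondecreasing function from $\mathbb{R}$ to $[0,H]$. Given such a function $E$, we say that a flow is \emph{$(\alpha,E,\delta)$-regular at $u$ on $I$} if any two of its packets that leave $u$ at times $s \le t$ in $I$ were released at most
$$
\alpha\,\bigl(t-s+E(t)-E(s)+\delta\bigr)
$$
apart. Unlike a burst parameter, $E$ records \emph{when} the traffic is compressed, and its height bounds the total compression over the whole window.

\medskip\noindent\emph{An initial estimate.} Let $P$ be a segment ending at $u$. By FIFO, the packets whose route begins with $P$ leave $u$ in order of release, and they do so at distinct times. Let $R_P(t)$ be the release time of the last of them to have left $u$ by time $t$, minus $T-M$, truncated to $[0,M]$. Put $R_P(t)=0$ if there is no such packet. This is an excess function of height $M$. Packets that leave $u$ in $I_k$ were released in $[T-M,T]$. Hence
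\begin{equation}\label{eq-init}
\text{a flow whose route begins with $P$ is $(1,R_P,0)$-regular at $u$ on $I_k$.}
\end{equation}

\noindent\emph{The work arriving at a server.} Let $X_v(s,t)$ be the total service time of the packets that arrive at $v$ in $[s,t]$. Suppose that each flow $n$ entering $v$ through a link is $(\alpha_n,E_n,\delta)$-regular on $I$ at its previous server. For the flows starting at $v$, put $\alpha_n=1$ and $E_n=0$. Applying (\ref{eq-lb}) between the release times of the first and the last packet of each flow gives, for $[s,t] \subset I$,
\begin{equation}\label{eq-work}
X_v(s,t) \le b + \sum_n \rho_{n,v}\,\alpha_n \bigl(t-s+E_n(t)-E_n(s)+\delta\bigr).
\end{equation}

The following lemma is the key step. It says that a server can move excess in time but need not increase its height.

\begin{lemma}\label{lm-key}
Let $1 \le j<k$, let $e \ge 0$, and let $F$ be an excess function of height $H$. Suppose that
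$$
X_v(s,t) \le t-s+F(t)-F(s)+e \quad \text{for all } [s,t] \subset I_{j+1}.
$$
Then there is an excess function $E$ of height $H$ such that any two packets that arrive at $v$ at times $a \le a'$ and leave at times $d \le d'$ in $I_j$ satisfy
$$
a'-a+F(a')-F(a) \le d'-d+E(d')-E(d)+e .
$$
\end{lemma}

\begin{proof}
No busy period is longer than $Z$, so $v$ is empty at some time $t_0 \in [T-(j+2)Z,\,T-(j+1)Z]$. Number the packets arriving in $(t_0,T]$ in their order of service. They include all packets that leave in $I_j$. Let $a_i$ and $d_i$ be their arrival and departure times, and put
$$
U(t)=t+F(t), \qquad y_i=U(a_i)-d_i .
$$
Since $d_i \ge a_i$, we have $y_i \le F(a_i) \le H$.

Consider packet $m$, and let packet $l \le m$ be the first of its busy period. Then
$d_m \le a_l+X_v(a_l,a_m) \le a_l+U(a_m)-U(a_l)+e$, so that
\begin{equation}\label{eq-y}
y_m \ge F(a_l)-e \ge -e .
\end{equation}
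Moreover, $y_m \ge y_i-e$ for every $i \le m$. For $i<l$ this follows from (\ref{eq-y}) and $F(a_l) \ge F(a_i) \ge y_i$. For $i \ge l$ the server works throughout $[d_i,d_m]$, so $d_m-d_i \le X_v(a_i,a_m) \le U(a_m)-U(a_i)+e$, which is the same inequality.

Let $E(t)$ be the maximum of $0$ and of all $y_i$ with $d_i \le t$. This is an excess function of height $H$, and we have shown that $y_i \le E(d_i) \le y_i+e$ for all $i$. Therefore, for $i \le m$,
\[
U(a_m)-U(a_i) = d_m-d_i+y_m-y_i \le d_m-d_i+E(d_m)-E(d_i)+e . \qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{th-db}}

Choose $\beta$ with $\rho<\beta<1/\Lambda$, and put $\lambda=\rho/\beta<1$ and $g(w)=\beta^{\nu(w)}$. All walks in this proof end at $v^*$.

Let $w$ be a walk with first server $v$, and let flow $n$ visit $v$. Denote by $w_n$ the walk that follows route $n$ from its start to $v$ and then follows $w$. Since $\nu(w) \le \nu(w_n) \le \nu(w)+1$, the number $\alpha_n(w)=g(w)/g(w_n)$ satisfies
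\begin{equation}\label{eq-alpha}
1 \le \alpha_n(w) \le 1/\beta .
\end{equation}
If flow $n$ starts at $v$, then $\alpha_n(w)=1$. If it enters $v$ from $u$, then $(uw)_n=w_n$, and hence
\begin{equation}\label{eq-gamma}
\alpha_n(uw)=\gamma_{uw}\,\alpha_n(w), \qquad \text{where } \gamma_{uw}=\frac{g(uw)}{g(w)} \le 1 .
\end{equation}

For $j=k,k-1,\dots,1$ and each walk $w$ with $j$ links, we construct an excess function $E_w$, of a height $H_w$, with the following property:
\begin{quote}
$(*)$ every flow $n$ that visits the first server $v$ of $w$ is $(\alpha_n(w),E_w,\delta_j)$-regular at $v$ on $I_j$.
\end{quote}
A server thus receives one excess function for each of its possible continuations towards $v^*$.

For $j=k$, let $E_w$ be the sum of $R_P$ over the segments $P$ ending at $v$. There are at most $W_1$ of them, so we can take $H_w=W_1M$. Property $(*)$ follows from (\ref{eq-init}) and (\ref{eq-alpha}).

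Now let $w$ have $j$ links, $0 \le j<k$, and first server $v$. Summing over the links $(u,v)$, define
$$
F_w=\sum_u \gamma_{uw}E_{uw}, \qquad H_w=\sum_u \gamma_{uw}H_{uw},
$$
so that $F_w$ has height $H_w$. Apply (\ref{eq-work}), using $(*)$ for the walks $uw$. By (\ref{eq-alpha}) and (\ref{eq-gamma}), the total coefficient of $t-s+\delta_{j+1}$ is at most $\lambda$, and that of $E_{uw}(t)-E_{uw}(s)$ is at most $\lambda\gamma_{uw} \le \gamma_{uw}$. Thus, for $[s,t] \subset I_{j+1}$,
\begin{equation}\label{eq-main}
X_v(s,t) \le \lambda (t-s)+F_w(t)-F_w(s)+b+\delta_{j+1}.
\end{equation}

If $j \ge 1$, let $E_w$ be the function given by Lemma \ref{lm-key} for $F=F_w$ and $e=b+\delta_{j+1}$. To verify $(*)$, take two packets of flow $n$ that arrive at $v$ at times $a \le a'$ and leave at times $d \le d'$ in $I_j$. If the flow comes from $u$, their release times differ by at most
\begin{align*}
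&\alpha_n(w)\,\gamma_{uw}\bigl(a'-a+E_{uw}(a')-E_{uw}(a)+\delta_{j+1}\bigr)\\
&\qquad \le \alpha_n(w)\bigl(a'-a+F_w(a')-F_w(a)+\delta_{j+1}\bigr)\\
&\qquad \le \alpha_n(w)\bigl(d'-d+E_w(d')-E_w(d)+\delta_j\bigr).
\end{align*}
If the flow starts at $v$, the release times differ by $a'-a$, so the last two lines still apply. This completes the construction.

Finally, take $j=0$, i.e.\ $w=(v^*)$. The heights satisfy $g(w)H_w=\sum_u g(uw)H_{uw}$, and a walk with $k$ links has $\nu \ge k/h$. Hence
$$
H_{(v^*)} = W_1M \sum_{w \text{ with $k$ links}} g(w) \le \eta_k Z,
\qquad
\eta_k = W_1(k+h+1)\sum_{i \ge k/h} W_i\,\beta^i .
$$
Because $\beta\Lambda<1$, we have $\eta_k \to 0$. All the work served in the busy period $[T-Z,T] \subset I_1$ arrives in that period, so (\ref{eq-main}) yields
$$
Z \le \lambda Z+\eta_k Z+2^{k-1}b .
$$
It follows that $Z \le Kb$ for
\begin{equation}\label{eq-K}
K=\frac{2^k}{1-\lambda}, \qquad \text{where $k \ge 1$ is the least integer with } \eta_k \le \frac{1-\lambda}{2}.
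\end{equation}
Every packet therefore leaves the network within $hKb$ of its release, and the backlog bound follows from (\ref{eq-lb}).
\qed

\subsubsection{Proof of Theorem \ref{th-cl}}

Let $P$ and $P'$ be proper segments. We say that $P'$ \emph{feeds} $P$ if the last link $(u,v)$ of $P'$ enters the first server $v$ of $P$ and $uP$ is not a segment. Let $Q_{PP'}=1$ in this case and $Q_{PP'}=0$ otherwise.

\begin{lemma}\label{lm-Q}
$\Lambda=\max\{1,\sr(Q)\}$.
\end{lemma}

\begin{proof}
Cut a walk greedily from its end: remove the longest final part $P_1$ that is a segment, then the longest final part $P_2$ of the rest, and so on. By the monotonicity of $\nu$, this uses exactly $\nu$ segments. A sequence $P_1,\dots,P_k$ of proper segments arises in this way if and only if each $P_{i+1}$ feeds $P_i$. So the number of walks with $\nu=k \ge 1$ is the sum of the entries of $Q^{k-1}$, and the lemma follows.
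\end{proof}

\noindent\emph{Step 1: Stability below $1/\Lambda$.} Let $\mathcal{R}'$ be an expansion of $\mathcal{R}$ whose routes have at most $h'$ servers. A walk of $\mathcal{R}'$ with $\nu \le k$ has at most $kh'$ links. By (E1), its image with consecutive repetitions deleted is a walk of $\mathcal{R}$ with $\nu \le k$. The original walk is determined by its last server, its length and this reduced image. Indeed, when it is traced backwards, either there is only one link to take, or by (E2) the next server of the reduced image identifies the link. Hence $W_k(\mathcal{R}') \le (kh'+1)W_k(\mathcal{R})$ and $\Lambda(\mathcal{R}') \le \Lambda(\mathcal{R})$, so Th.~\ref{th-db} applies.

\medskip
It remains to construct an unstable expansion when $1/\Lambda<\rho_0<1$. In that case $\Lambda=\sr(Q)>1$. The building block is a chain of servers that receives several batches of packets in quick succession. Each batch is slow at a different server of the chain, so the service times of the batches add up. Packets released meanwhile are held behind them and leave together as new batches.

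\medskip\noindent\emph{Step 2: Parameters.} Fix $m \in (1/\Lambda,\rho_0)$. By the Perron--Frobenius theorem, there is a nonzero vector $z \ge 0$ with $Qz=\Lambda z$. Call $P$ \emph{active} if $z_P>0$. Number the proper segments as $i(P)=1,\dots,J$, shorter ones first. For an active $P$, let $P_1,\dots,P_q$ be the active segments that feed it, in increasing order of $i$. Here $q=q(P) \ge 1$, since $\sum_l z_{P_l}=\Lambda z_P$.

As $m\Lambda>1$, rounding up a large multiple of $z$ gives integers $s_P>J+1$, one for each active $P$, such that
$$
m\sum_{l=1}^{q}(s_{P_l}-J-1) > s_P+J .
$$
For $\mu>1$, put $x_P=1-\mu^{J+1-s_P}>0$. Comparing derivatives at $\mu=1$ shows that $\mu>1$ can be fixed so that, for all active $P$,
\begin{equation}\label{eq-mu}
m\sum_{l=1}^{q}x_{P_l} > \mu^{s_P+J}-1 .
\end{equation}

For an active $P$ and $y \ge 0$, consider the recursion
\begin{equation}\label{eq-ideal}
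\tau_0=0, \qquad \tau_l=\max\{\tau_{l-1},\,\mu^{i(P_l)}\}+y\,x_{P_l}, \quad l=1,\dots,q .
\end{equation}
The value $\tau_q$ is continuous in $y$. It is at most $\mu^J$ for $y=0$, and by (\ref{eq-mu}) it exceeds $\mu^{s_P+J}$ for $y=m$. So there is a value $y=m_P \in (0,m)$ for which
\begin{equation}\label{eq-target}
\tau_q=\mu^{s_P+i(P)} .
\end{equation}
Finally, let $S=\max_P s_P$ and $p=2S+J+2$.

\medskip\noindent\emph{Step 3: The network.} For each proper segment $P$ and each residue $j$ modulo $p$, create a \emph{chain} $(P,j)$ of servers in tandem. It has $q(P)$ servers if $P$ is active, and one otherwise. Map all of them to the first server of $P$.

For each active $P$, each residue $j$ and each $l \le q(P)$, create one flow. With $j'=j-s_P$, it passes through the whole chain $(P_l,j')$, and then through the chains $(P'',j')$ of the successively shorter proper final parts $P''$ of $P_l$. It then enters the chain $(P,j)$ and ends at the $l$th server of that chain. Its packets have unit length and its rate is $r_n=1$. Their service time is $m_P$ at the last server, where we call it \emph{heavy}, and $\epsilon$ at all other servers, where we call it \emph{light}. Servers that no flow visits are discarded.

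The routes are loop-free because $0<s_P<p$. The reduced image of the route just described is $P_l$, so (E1) holds. Only the first server of a chain $(P,j)$ can have several incoming links. Let $v$ be its image. For each link $(u,v)$ of $\mathcal{R}$, it has at most one incoming link from a server with image $u$. This link comes from the end of chain $(uP,j)$ if $uP$ is a segment, and from the end of chain $((u,v),j-s_P)$ if not. It has no other incoming links, so (E2) holds.

At each server at most one flow is heavy. The load is therefore at most $m+N\epsilon$, which is at most $\rho_0$ for small $\epsilon$.

\medskip\noindent\emph{Step 4: The traffic.} From now on $j$ is an integer, which is reduced modulo $p$ when it names a chain. Put $t(P,j)=\mu^{j+i(P)}$, and choose $j_0$ with $\epsilon\mu^{j_0-S} \ge 1$.

For each active $P$ and each $j \ge j_0$, \emph{round} $(P,j)$ consists of one batch on each of the $q$ flows that end in chain $(P,j)$. The $l$th batch is said to have \emph{origin} $P_l$ and \emph{generation} $j'=j-s_P$. If $j' \ge j_0$, it consists of one packet released at each integer time in
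\begin{equation}\label{eq-window}
[\,\mu^{j'+J+1-s_{P_l}},\ \mu^{j'}\,].
\end{equation}
If $j'<j_0$, the same number of packets is released at once at time $t(P_l,j')$; these batches start the process. In both cases the size of the batch differs from $x_{P_l}\mu^{j'}$ by at most one.

The generations of successive batches of a flow differ by $p>S$. So their intervals (\ref{eq-window}) are disjoint, and at most one batch of the flow is released at once. Hence (\ref{eq-lb}) holds with $\sigma_n=\mu^{j_0}+2$.

\medskip\noindent\emph{Step 5: The schedule is kept.} Let $e_j=c\,\epsilon\mu^j$. We claim that, for a suitable constant $c$ and all small $\epsilon$, the following hold for all active $P$ and all $j \ge j_0-S$.
\begin{itemize}
\item[(a)] If $j \ge j_0$, the last heavy service of round $(P,j)$ ends within $e_j$ of $t(P,j)$.
\item[(b)] Each packet of origin $P$ and generation $j$ leaves chain $(P,j)$ within $e_j$ of $t(P,j)$, and also enters the last chain of its route within $e_j$ of $t(P,j)$.
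\end{itemize}
The constants in $O(\cdot)$ below do not depend on $c$, $\epsilon$, $j_0$ or $j$. After $c$ has been chosen, $\epsilon$ is taken so small that $c\epsilon<(\mu-1)/2$ and all batches are nonempty. Errors of size $e_j$ then cannot change the order of the times $\mu^j,\mu^{j+1},\dots$.

We use induction on $j$ and begin with two observations. First, $O(\mu^j)$ packets are released by time $\mu^{j+J+1}$, so all light work up to that time amounts to $O(\epsilon\mu^j)$. Second, during $[\mu^{j-S},\mu^{j+J+1}]$, a chain $(P,j)$ has no heavy work other than that of round $(P,j)$, if this round exists. Indeed, its earlier rounds have ended by $\mu^{j-p+J+1}<\mu^{j-S}$ because of (a), and no packet of its later rounds is released before $\mu^{j+p-2S}>\mu^{j+J+1}$.

To prove (a), let $j \ge j_0$ and $j'=j-s_P \le j-1$. By (b), the $l$th batch enters the chain within $e_{j'}$ of $t(P_l,j')$. The $q$ batches therefore enter one after the other, without overlap, and all before $\mu^{j'+J+1}$. Let $T_l$ be the time at which the $l$th batch is completed at the $l$th server, with $T_0=0$.

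By FIFO, no packet of the $l$th batch reaches that server before $\max\{T_{l-1},\,t(P_l,j')-e_{j'}\}$. In particular, $T_l \ge T_{l-1}$. After time $\max\{T_{l-1},\,t(P_l,j')+e_{j'}\}$, the whole batch has entered the chain and the first $l-1$ servers have only light work. So the whole batch reaches the $l$th server within a further $O(\epsilon\mu^j)$. Its heavy work there is $m_Px_{P_l}\mu^{j'}+O(1)$, and $1 \le \epsilon\mu^j$. Comparing with (\ref{eq-ideal}), induction on $l$ gives $|T_l-\mu^{j'}\tau_l| \le e_{j'}+O(\epsilon\mu^j)$. By (\ref{eq-target}),
\begin{equation}\label{eq-err}
|T_q-t(P,j)| \le e_{j-1}+O(\epsilon\mu^j).
\end{equation}

To prove (b), first let $j \ge j_0$. By (\ref{eq-window}), a packet of origin $P$ and generation $j$ is released in $[\mu^{j'+J+1},\mu^j]$. This is after all batches of round $(P,j)$ have entered the chain, and before $t(P,j)$. The packet therefore leaves the chain after $T_q$ and no later than $\max\{T_q,\mu^j\}+O(\epsilon\mu^j)$. So its exit time also obeys a bound of the form (\ref{eq-err}).

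The intermediate chains on its route are chains $(P'',j)$ with $i(P'')<i(P)$. By (a), now established for this $j$, their heavy work has ended before the packet gets there. They add only $O(\epsilon\mu^j)$ to its delay. If $j<j_0$, the packet is released at $t(P,j)$ and meets no heavy work before its last chain, so its error is $O(\epsilon\mu^j)$.

All the errors are thus at most $e_{j-1}+c_1\epsilon\mu^j$, with $c_1$ independent of $c$. This is at most $e_j$ if $c=c_1\mu/(\mu-1)$, and the induction is complete.

By (b) and (\ref{eq-window}), the first packet of a batch of origin $P$ and generation $j \ge j_0$ spends at least $x_P\mu^j-1$ time units in its first chain. This tends to infinity with $j$, so the network is unstable.
\qed

\subsubsection{Proof of Corollary \ref{co-fanin}}

Walk backwards from a server, choosing each incoming link with equal probability. A given segment is retraced with probability at least $1/\Phi$, and so a given walk with $\nu \le k$ is retraced with probability at least $\Phi^{-k}$. The probabilities of the walks of any one length sum to at most one. Hence $W_k \le (kh+1)\Phi^k$ and $\Lambda \le \Phi$. Th.~\ref{th-db} gives stability for $\rho<1/\Phi$. Taking $\beta=(\rho+1/\Phi)/2$ and using this bound on $W_k$ in (\ref{eq-K}) gives the statement on $K$.

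For the converse, let $\Phi \ge 2$. Take $\Phi+1$ servers, with every ordered pair of distinct servers as a route. All fan-in products equal $\Phi$, and $\Lambda=\Phi$. Consider a route of an expansion. By (E1) and (E2), a server other than its first can have fan-in above one only where the image changes, and its fan-in is then at most that of its image. So the fan-in products of every expansion are at most $\Phi$, and Th.~\ref{th-cl} applies.
\qed

\subsubsection{Proof of Theorem \ref{th-tfa}}

For $j=k,\dots,1$ and every segment $P$, proper or not, we construct an excess function $E^j_P$, of a height $H^j_P$, with the following property. Each flow is $(1,\sum_P E^j_P,\delta_j)$-regular on $I_j$ at each of its servers $u$, where the sum is over the parts $P$ of its route that end at $u$. By (\ref{eq-init}), we can start with $E^k_P=R_P$ and $H^k_P=M$.

Let $0 \le j<k$ and let $v$ be a server. Summing over the proper segments $Pv$ that end at $v$, define
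$$
F^j_v=\sum_{Pv}\rho(Pv)E^{j+1}_P, \qquad H^j_{(v)}=\sum_{Pv}\rho(Pv)H^{j+1}_P .
$$
By (\ref{eq-work}), for $[s,t] \subset I_{j+1}$,
\begin{equation}\label{eq-main2}
X_v(s,t) \le \rho\,(t-s)+F^j_v(t)-F^j_v(s)+b+\delta_{j+1}.
\end{equation}
For $j \ge 1$, let $E^j_{(v)}$ be given by Lemma \ref{lm-key}. Let $a_v(t)$ be the arrival time of the last packet to have left $v$ by time $t$, and put
$$
E^j_{Pv}(t)=(1-\rho(Pv))\,E^{j+1}_P(a_v(t)), \qquad H^j_{Pv}=(1-\rho(Pv))\,H^{j+1}_P,
$$
with $E^j_{Pv}(t)=0$ before the first departure.

Take two packets of a flow that arrive at $v$ at times $a \le a'$ and leave at times $d \le d'$ in $I_j$. In the next two expressions, $Pv$ runs over the proper parts of its route that end at $v$. The release times differ by at most
$$
a'-a+\sum_{Pv}\bigl(E^{j+1}_P(a')-E^{j+1}_P(a)\bigr)+\delta_{j+1}.
$$
Splitting each increment into the fractions $\rho(Pv)$ and $1-\rho(Pv)$ bounds this by
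$$
a'-a+F^j_v(a')-F^j_v(a)+\sum_{Pv}\bigl(E^j_{Pv}(d')-E^j_{Pv}(d)\bigr)+\delta_{j+1}.
$$
Lemma \ref{lm-key} now gives the required regularity at $v$.

Write $|P|$ for the number of links of $P$. For $j \le k-h$, unrolling the recursion for the heights gives
$$
H^j_{(v)}=\sum_u\ \sum_{P: u \to v}\omega(P)\,H^{j+|P|}_{(u)} .
$$
Since $\sr(G)<1$, there are $\theta \in (0,1)$ and a vector $z>0$ with $Gz \le \theta z$. So $\max_v H^j_{(v)}/z_v$ is at most $\theta$ times the largest value of the same quantity at the indices $j+1,\dots,j+h$. For $j>k-h$, the heights are at most a constant times $M$. Consequently $H^0_{(v^*)} \le c\,\theta^{k/h}M$, where $c$ depends only on the routes and the loads.

Choose $k$ such that $c\,\theta^{k/h}(k+h+1) \le (1-\rho)/2$. Applying (\ref{eq-main2}) with $j=0$ to the busy period $[T-Z,T]$ gives $Z \le 2^k b/(1-\rho)$.
\qed

\subsection{Comparison}\label{sec-4b}

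Cor.~\ref{co-fanin} is a counterpart of the threshold $1/(h-1)$ of Charny and Le Boudec \cite{CharnyL00}, with merges in place of hops. A server with one incoming link costs nothing, however many flows start or end there. For example, two unidirectional rings that share one server are stable at every load below $1/2$, for all ring sizes, loop-free routes and class-dependent rates. Neither threshold implies the other: the hop count is better for short routes in dense graphs, and $1/\Lambda$ is better for long routes with few merges.

If no two cycles of links share a server, the number of walks grows polynomially with their length, so $\Lambda=1$ and $\rho<1$ suffices. For rings with class-independent rates, this is known even without FIFO \cite{TassiulasG96, Bouillard18}. With class-dependent rates the discipline matters: the two-server network of \cite{RybkoS92} has $\Lambda=1$ and is unstable under priorities at loads below one.

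Th.~\ref{th-tfa} compares directly with Cor.~\ref{co-tfa}. By (\ref{eq-G0}) and (\ref{eq-G}), $G \le G^0$ entrywise, so for $\rho<1$ the new condition holds whenever the direct one does. The gain can be large. On a ring, at most one segment $P_l$ with $l$ links starts at a given server. The corresponding column sum of $G$ telescopes to $1-\prod_l(1-\rho(P_l))<1$, whereas $\sr(G^0)$ can grow linearly in $h$. The discount in (\ref{eq-G}) may be viewed as a form of the principle of paying bursts only once \cite{NetCal}.

Th.~\ref{th-db} and Th.~\ref{th-tfa} also apply to ordinary FIFO networks, in which $C_{n,v}$ does not depend on $n$. For these, other sufficient conditions are available, based on route interference \cite{RizzoL08} or on linear programming \cite{Bouillard20}. The latter work also unfolds networks into trees, as the indexing by walks does here. We do not claim to dominate those conditions on every instance. Also, $K$ is exponential in the depth $k$, so the earlier methods will usually give smaller numerical bounds where they apply. The improvement lies in the range of loads for which a bound exists.

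\section{Concluding Remarks}\label{sec-5}

For multiclass FIFO networks with leaky-bucket traffic, fixed loop-free routes and no propagation delay, $\rho\Lambda<1$ guarantees delays within a constant factor of the single-server bound $b$. No larger load threshold is valid for all expansions of a routing. Since $K$ does not depend on the bursts, the result also covers sources that only satisfy $A_n(0,t)/t \to r_n$, such as random sources obeying a strong law of large numbers. Up to time $t$ they satisfy (\ref{eq-lb}) with $\sigma_n=o(t)$, so the backlog at time $t$ is $o(t)$.

Several questions are not settled here. They include the boundary case $\rho\Lambda=1$, the true order of $K$, and the critical load of a single routing without its expansions. In addition, the unstable networks of Th.~\ref{th-cl} use on-off sources and widely differing class rates, so the threshold may be higher if either is excluded.

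Finally, the results have relatives in classical queueing theory. Instability of FIFO caused by mixing quick and slow classes was discovered by Bramson \cite{Bramson94} and Seidman \cite{Seidman94}. The proof of Th.~\ref{th-cl} uses their mechanism of collecting quick packets behind slow ones, and arranges it to reach a prescribed threshold. On the stable side, Bramson \cite{Bramson96} followed the way FIFO rescales flow rates to treat class-independent service, and Chen and Zhang \cite{ChenZ97} gave sufficient conditions for class-dependent service. Both analyses concern fluid models with constant input rates, which do not cover all traffic allowed by (\ref{eq-lb}). Stochastic delay bounds for a single multiclass FIFO server are given in \cite{JiangM16}.

\end{document}
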